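# Self-Stabilization Is Optimal: The Complexity of Optimization at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

When the step size is too large for the descent lemma, gradient methods oscillate, and the oscillations push the sharpness back to the stability threshold. Damian, Nichani and Lee called this mechanism *self-stabilization* and proposed that it solves a sharpness-constrained minimization problem. We determine how efficiently it does so on nonconvex losses with a valley of minimizers, allowing any number of unstable eigenvalues.

Ordinary heavy-ball momentum, run at the edge of stability with a tiny random perturbation, finds an $\epsilon$-KKT point of the constrained problem in $O(\epsilon^{-5}\log d)$ steps in high dimension $d$. This is optimal up to a constant factor, including the logarithm, among all randomized algorithms. The lower bound holds even for algorithms that receive Hessian-vector products and the entire third derivative. Momentum is essential: without it the worst-case number of steps is $\tilde\Theta(\epsilon^{-6})$. In the worst case, therefore, no explicit method of controlling sharpness in this oracle model improves on the one that instability supplies.

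## 1 Introduction

### 1.1 Optimization at the Edge of Stability

Gradient descent with learning rate $\eta$ and momentum $\beta$ is stable on a quadratic when the largest Hessian eigenvalue, the *sharpness*, is below $2(1+\beta)/\eta$. In the stable regime there is a complete theory. The descent lemma shows that gradient descent finds an $\epsilon$-stationary point of a smooth loss in $O(\epsilon^{-2})$ steps, and no algorithm has a better worst-case guarantee [6].

Neural networks are often trained outside this regime. Their sharpness rises to the threshold and then fluctuates around it [7]. Damian, Nichani and Lee [9] explained why. An oscillation along the top eigenvector $u$ adds a multiple of $\nabla^3L(u,u)$ to the gradient, and this vector is the gradient of the sharpness. They concluded that gradient descent implicitly minimizes the loss subject to a sharpness constraint.

Their theorem covers one unstable eigenvalue for a bounded number of cycles. They asked whether the iterates reach KKT points of the constrained problem, and what happens with several unstable eigenvalues.

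### 1.2 Instability as an Algorithm

If self-stabilization solves a constrained problem, it can be compared with other algorithms for that problem. The comparison looks unfavorable. The constraint is a nonconvex matrix inequality, and its Lagrange multiplier may have large rank. Momentum descent stores two vectors, computes no eigenvalues, and notices a violation only by starting to diverge.

We show that it is nevertheless optimal. For $\mathrm{poly}(1/\epsilon)\le d\le e^{c/\epsilon^2}$, the worst-case cost of finding an $\epsilon$-KKT point is as follows.

| Method | Upper bound | Lower bound |
|---|---|---|
| Gradient descent at the edge of stability | $O(\epsilon^{-6}\log d)$ | $\Omega(\epsilon^{-6})$ |
| Heavy ball at the edge of stability | $O(\epsilon^{-5}\log d)$ | $\Omega(\epsilon^{-5}\log d)$ for every algorithm |

The upper bounds come from a dimension-free replacement for the descent lemma (Theorem 1). The lower bounds are Theorems 2 and 3. Section 4 explains the exponents, Section 5 states the results, and the appendices contain the proofs.

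## 2 Related Work

Cohen et al. [8] extended the picture of [9] to several unstable eigenvalues through the heuristically derived *central flow*. Berthier [3] derived this flow formally for losses $f+\gamma h$ with small $\gamma$, which is the regime we adopt. Triggiano [18] proved an averaging theorem for a structured class of losses with one fixed unstable direction. Sharpness reduction near a manifold of minimizers is analyzed in [2, 14]. Regis and Chewi [15], building on Litman's edge coupling, describe the midpoint and half-difference of consecutive iterates as a descent–ascent system, with or without momentum. We use these coordinates. These works do not compare the mechanism with an oracle lower bound.

Ahn, Jadbabaie and Sra [1] gave rates for finding flat minima when flatness is the Hessian trace, a smooth function. The top eigenvalue is only weakly convex. For weakly convex functions, Davis and Drusvyatskiy [11] obtained the rate $\epsilon^{-4}$ using the Moreau envelope, and Li and Pan [13] proved a matching deterministic lower bound. Computing each subgradient by Lanczos suggests the exponent $5$. Our results show that the unmodified dynamics attain this cost and that it cannot be amortized.

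We borrow several techniques. The upper bound uses the envelope argument of [11] and the two-trajectory coupling of Jin et al. [12]. The oracle lower bound uses a chain in the style of [6] and Wishart matrices as in [5]. Its determinant potential and reduction to one planted direction follow Simchowitz, El Alaoui and Recht [17]. The additional difficulty here is that smoothness allows each link of the chain to change the Hessian only slightly, so each eigenvector problem must stay hard after extensive preprocessing.

## 3 Setup

The loss is $L=f+\gamma h$, with $f\in C^4(\mathbb R^d)$, $h\in C^2(\mathbb R^d)$ and $0<\gamma\le 1/2$. The valley floor $\Gamma$ is a closed set on which $\nabla f=0$. For example, $f$ may be the training loss of an interpolating model, $\Gamma$ its global minimizers, and $\gamma h$ weight decay. We study
$$\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\eta\big(\nabla L(\theta_t)-\xi_t\big),\qquad \theta_{-1}=\theta_0,\tag{1}$$
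where $0\le\beta<1$ and the $\xi_t$ are independent and uniform in the ball of radius $\sigma$.

Rescale the loss so that $2(1+\beta)/\eta=4$, and put $\mu:=(1-\beta)/(1+\beta)$. Gradient descent is the case $\mu=1$. The update becomes
$$\mathcal D\theta_t:=(1+\mu)\theta_{t+1}-2\theta_t+(1-\mu)\theta_{t-1}=-\nabla L(\theta_t)+\xi_t.\tag{2}$$

Let $S(\theta):=\lambda_{\max}(\nabla^2f(\theta))$. The constrained problem is
$$\min_{p\in\mathcal M}h(p),\qquad \mathcal M:=\{p\in\Gamma:S(p)\le4\}.$$
We start at $\theta_0\in\mathcal M$ and set $\mathcal M_0:=\{p\in\mathcal M:h(p)\le h(\theta_0)+1\}$. Fix $\Lambda\ge1$, and let $\mathcal U$ be the open $1/\Lambda$-neighborhood of $\mathcal M_0$.

**Assumption 1 (Smoothness).** On $\mathcal U$, the operator norms of $\nabla^2f,\nabla^3f,\nabla^4f,\nabla h,\nabla^2h$ are at most $\Lambda$. On $\mathcal M$, $h\ge h(\theta_0)-\Lambda$.

**Assumption 2 (Valley).** $\nabla^2f\succeq0$ on $\Gamma\cap\mathcal U$, and $\operatorname{dist}(\theta,\Gamma)\le\Lambda\|\nabla f(\theta)\|$ on $\mathcal U$.

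**Assumption 3 (Sharpness Can Be Reduced).** If $p\in\Gamma\cap\mathcal U$, $S(p)\ge3$ and $0<r\le1/\Lambda$, then some $q\in\Gamma$ satisfies $\|q-p\|\le\Lambda r$ and $S(q)\le S(p)-r$.

Assumption 3 takes the place of the lower bound on $\|\nabla S^\perp\|$ in [9]. We assume no gap between the top eigenvalues and no sign for progressive sharpening.

**Definition 1 (KKT Residual).** Let $\mathcal N(q)$ be the Fréchet normal cone of $\mathcal M$ at $q$, and define
$$\mathcal K(\theta):=\inf_{q\in\mathcal M_0}\Big[\|\theta-q\|+\operatorname{dist}\big(-\nabla h(q),\mathcal N(q)\big)\Big].$$
We call $\theta$ an *$\epsilon$-KKT point* if $\mathcal K(\theta)<\epsilon$.

This is the usual criterion in nonsmooth optimization: $\theta$ is near a nearly stationary point [11].

## 4 The Cost of Self-Stabilization

Apart from Lemma 1, this section is heuristic. The proofs do not rely on it.

### 4.1 The Four Stages of an Epoch

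**Stage 1: Drift.** The slope of the valley moves the iterates by about $\gamma/\mu$ per step. The sharpness can therefore reach $4+D$ in $\mu D/\gamma$ steps.

**Stage 2: Detection.** An eigenvalue $4+D$ amplifies the noise at rate about $\min(D/\mu,\sqrt D)$. The noise must grow by a factor $e^\ell$, where $\ell\approx\log(d/\sigma)$. For $\mu\gtrsim\sqrt D$, equating the durations of the first two stages gives $D\approx\sqrt{\gamma\ell}$.

**Stage 3: Projection.** The oscillation pushes the iterate back toward $\mathcal M$. An epoch of $\mu\ell/D$ iterations thus acts as an inexact projected gradient step on $h$ with step size $D$.

**Stage 4: Residual Error.** When many eigenvalues are at the threshold, each epoch can leave an error of size $D$ in a new direction. Over $1/D$ epochs these errors add up to $\sqrt D$.

Accuracy $\epsilon$ therefore requires $D\approx\epsilon^2$ and $1/(D\epsilon^2)$ epochs. The total is $\mu\epsilon^{-6}\ell$ steps, and $\mu$ can be as small as $\epsilon$.

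### 4.2 A Potential for Any Number of Eigenvalues

The two-dimensional system of [9] is controlled by a conserved quantity. With many eigenvalues we use the distance to a strictly stable point instead. In the following model, $z$ is the center of the oscillation and $x$ is its amplitude.

**Lemma 1.** *Let $H(z)$ be a symmetric matrix that is affine in $z$. If $\dot x=(H(z)-4I)x$ and $\dot z=-\frac12\nabla_z(x^\top H(z)x)$, then for every $q$,*
$$\frac{d}{dt}\Big(\|z-q\|^2+\tfrac12\|x\|^2\Big)=x^\top(H(q)-4I)x.$$

*Proof.* The two terms have derivatives $x^\top(H(q)-H(z))x$ and $x^\top(H(z)-4I)x$. ∎

Suppose $q$ is at distance $O(D)$ and $H(q)\preceq(4-D)I$. Then an oscillation that starts at size $O(D)$ stays at that size, and $\int\|x\|^2dt=O(D)$. No eigenvector needs to be tracked.

### 4.3 Why Nothing Is Faster

Lowering $\epsilon^{-2}$ eigenvalues by $\epsilon^2$ each can require a move of Euclidean length $\epsilon$, and making that move requires knowing their eigenspace. At spectral gap $\epsilon^2$, each eigenvector costs $\epsilon^{-1}\log d$ queries. The move decreases $h$ by only $\epsilon^2$, so there is room for $\epsilon^{-2}$ such tasks in sequence.

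## 5 Theoretical Results

### 5.1 A Descent Lemma at the Edge of Stability

**Theorem 1.** *Under Assumptions 1–3 there are constants $C_0,C_1,C$, depending only on $\Lambda$, with the following property. Let $0<\sigma\le\gamma^2$ and define*
$$\ell:=C_0\log(d/\sigma),\qquad D:=\sqrt{\gamma\ell},\qquad N:=\Big\lfloor\frac{\mu}{C_1\gamma D}\Big\rfloor.$$
*If $C_1D\ell\le1$ and $C_1\sqrt D\le\mu\le1$, then with probability at least $1-\sigma$,*
$$\operatorname{dist}(\theta_t,\mathcal M)\le CD\quad\text{and}\quad S(\theta_t)\le4+CD\quad\text{for all }t<N,\tag{Stability}$$
$$\sum_{t<N}\mathcal K(\theta_t)^2\le\frac{C\mu}{\gamma}.\tag{Descent}$$

The second bound has the same form as the classical guarantee for step size $\gamma/\mu$, with the KKT residual in place of the gradient norm.

**Corollary 1.** *Let $\epsilon\le1/2$, and let $\epsilon^2\log(d/\epsilon)$ be sufficiently small in terms of $\Lambda$. For each $\mu\in[\epsilon,1]$ there are $\gamma$, $\sigma$ and $N=O(\mu\epsilon^{-6}\log(d/\epsilon))$ such that a uniformly random iterate among the first $N$ is an $\epsilon$-KKT point with probability at least $3/4$.*

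*Proof.* Take $D=c\epsilon^2$, $\sigma=D^6$ and $\gamma=D^2/\ell$. On the event of Theorem 1, the average of $\mathcal K(\theta_t)^2$ is $O(D)$. Apply Markov's inequality with $c$ small. ∎

### 5.2 Optimality

An *oracle call* at $(\theta,v)$ returns $f,\nabla f,h,\nabla h,\nabla^2h$ at $\theta$, the product $\nabla^2f(\theta)v$, and the whole tensor $\nabla^3f(\theta)$. One step of (1) needs one call.

**Theorem 2.** *There are absolute constants $\Lambda,c,C$ with the following property. Let $\epsilon\le c$ and $d\ge\epsilon^{-C}$. Suppose a randomized algorithm, given $\theta_0$ and $\Gamma$, outputs an $\epsilon$-KKT point with probability at least $2/3$ on every instance satisfying Assumptions 1–3. Then it makes at least $c\,\epsilon^{-5}\log d$ oracle calls in the worst case.*

This matches Corollary 1 at $\mu=\epsilon$.

### 5.3 Momentum Is Necessary

**Theorem 3.** *There are absolute constants $\Lambda,c$ with the following property. For each $\epsilon\le c$ there is an instance satisfying Assumptions 1–3, with $f$ cubic, $h$ quadratic and $d=O(\epsilon^{-4})$, on which none of the first $c\epsilon^{-6}$ iterates of gradient descent ($\mu=1$) is an $\epsilon$-KKT point. This holds for every $\gamma\le c$ and every noise sequence with $\|\xi_t\|\le\gamma^2$.*

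## 6 Discussion

**Relation to the Coupling Theorem.** In our regime, the progressive sharpening coefficient $\alpha$ of [9] has order $\gamma$, and their horizon is $\gamma^{-1/2}$ steps. For gradient descent, Theorem 1 covers $\gamma^{-3/2}$ steps up to a logarithm. Its overshoot $\sqrt{\gamma\ell}$ has the form $\sqrt{\alpha\log(\cdot)}$ that they found in two dimensions, so this bound persists at every multiplicity. We do not predict individual oscillations as they do.

**The Role of Momentum.** Increasing the momentum speeds up progress by the factor $1/\mu$ without worsening either bound on the fluctuations. This continues until $1-\beta$ has order $(\gamma\ell)^{1/4}$. By Theorem 2, the same guarantees cannot hold for $\mu=o(\sqrt D)$.

**Explicit Sharpness Control.** Theorem 2 covers sharpness-aware minimization [4], spectral penalties and Lanczos-based projections, with unlimited memory and computation between calls. Such methods may do better on particular losses, but their worst-case guarantee can improve only by a constant.

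## 7 Future Work

Our results assume a valley, a stable initial point and a small perturbation. Losses whose Hessian spectrum extends continuously down to zero remain to be treated. For gradient descent, the two bounds differ by a logarithm, and Theorem 3 does not cover averages of iterates.

## A Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $P^\perp=I-P$. Matrix-valued parameters carry the Frobenius norm $\|\cdot\|_F$. Symbols introduced in an appendix are local to it.

In Appendix B, the constants in $\lesssim$, $O(\cdot)$, $c$ and $C$ depend only on $\Lambda$. We choose $C_0$ and then $C_1$ last, so $1/\ell$, $D\ell$ and $D/\mu^2$ may be taken as small as needed. In Appendices C and D all constants are absolute.

For any vector sequence $v_t$,
$$2\langle\mathcal Dv_t,v_t\rangle=\mathcal D(\|v\|^2)_t-(1+\mu)\|v_{t+1}-v_t\|^2-(1-\mu)\|v_t-v_{t-1}\|^2.\tag{3}$$
Sums of $\mathcal Dv_t$ telescope, because $\mathcal Dv_t$ is the increment of $(1+\mu)v_{t+1}-(1-\mu)v_t$.

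## B Proofs of the Upper Bound

### B.1 Properties of the Valley

For $q\in\Gamma$, let $H_q=\nabla^2f(q)$ and let $P_q$ be the projection onto $\ker H_q$.

**Lemma 2.** *Let $p\in\mathcal M_0$.*

*(a) If $q,q'\in\Gamma$ are at distance less than $1/\Lambda$ from $p$, then*
$$H_q\succeq P_q^\perp/\Lambda,\qquad\|P_q^\perp(q'-q)\|\lesssim\|q'-q\|^2,\qquad\|P_q-P_{q'}\|\lesssim\|q-q'\|.$$

*(b) Let $z\in\mathbb R^d$ and $q\in\Gamma$ be within distance $R\le c$ of $p$. Let $\pi$ be a point of $\Gamma$ nearest to $z$, and put $g=\|\nabla f(z)\|$. Then*
$$\|P_\pi\nabla f(z)\|\lesssim g^2,\qquad\|P_p\nabla f(z)\|\lesssim Rg,\qquad\|P_p^\perp(z-p)\|\lesssim g+R^2,$$
$$\langle\nabla f(z),z-q\rangle\ge cg^2-CR^4.$$

*Proof.* (a) The gradient vanishes at $q$ and $q'$, so $\|H_q(q'-q)\|\lesssim\|q'-q\|^2$. If $e$ is a unit eigenvector of $H_q$ with eigenvalue $\lambda>0$, it follows that $\operatorname{dist}(q+re,\Gamma)=r-o(r)$ as $r\downarrow0$. Since $\|\nabla f(q+re)\|=\lambda r+o(r)$, Assumption 2 gives $\lambda\ge1/\Lambda$. This proves the first two claims. The third follows from $\|P_{q'}^\perp P_q\|\le\Lambda\|(H_{q'}-H_q)P_q\|$ and $P_q-P_{q'}=P_{q'}^\perp P_q-P_{q'}P_q^\perp$.

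(b) The vector $v=z-\pi$ satisfies $\|v\|\lesssim g\lesssim R$, and $\nabla f(z)=H_\pi v+O(g^2)$. Together with (a), this gives the first two bounds. The third follows from $H_p(z-p)=\nabla f(z)+O(R^2)$. Finally, $\|H_\pi(\pi-q)\|\lesssim R^2$, so
$$\langle\nabla f(z),z-q\rangle=v^\top H_\pi v+O(gR^2+g^2R).$$
Here $v^\top H_\pi v\ge\|H_\pi v\|^2/\Lambda\gtrsim g^2$, and Young's inequality finishes the proof. ∎

### B.2 Proof of Theorem 1

Define
$$z_t=\frac{\theta_t+\theta_{t-1}}2,\qquad x_t=(-1)^t\frac{\theta_t-\theta_{t-1}}2,\qquad w_t=z_{t+1}-z_t,\qquad g_t=\|\nabla f(z_t)\|.$$
Then $\theta_t=z_t+(-1)^tx_t$ and $x_{t+1}-x_t=(-1)^{t+1}w_t$. Add and subtract (2) at times $t\ge1$ and $t-1$, and expand around $z_t$. Near $\mathcal M_0$ this gives
$$\mathcal Dz_t=-\nabla f(z_t)-\tfrac12\nabla^3f(z_t)(x_t,x_t)-\gamma\nabla h(z_t)+O(\|x_t\|^3+\gamma\|x_t\|+\sigma),\tag{4}$$
$$\mathcal Dx_t=(\nabla^2f(z_t)-4I)x_t+O(\|x_t\|^3+\gamma\|x_t\|+\sigma).\tag{5}$$
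The epoch length is $T=\lceil\mu D/\gamma\rceil=\lceil\mu\ell/D\rceil$. We also use the corrected center $\hat z_t=z_t+\frac{1+\mu}{2\mu}w_t$, which satisfies $2\mu(\hat z_t-\hat z_{t-1})=\mathcal Dz_t$.

**Definition 2.** Time $t$ is *calm with anchor $p\in\mathcal M$* if
$$\|z_t-p\|\le D,\qquad\|x_t\|\le D,\qquad\|w_t\|^2\le D^3,\qquad x_t^\top(4I-H_p)x_t\le D^3.$$

Time $0$ is calm with anchor $\theta_0$, since $x_0=0$ and $\|w_0\|\lesssim\gamma$. At any calm time, $\|\hat z_t-p\|\le2D$.

The theorem follows from three lemmas, proved in Section B.3. In Lemmas 3 and 5, time is shifted so that $0$ is a calm time with anchor $p\in\mathcal M_0$. We write $H=H_p$, $P=P_p$ and $A=4I-H\succeq0$.

**Lemma 3 (One Epoch).** *For $0\le t\le T$ we have $\|z_t-p\|+\|x_t\|\lesssim D$ and $\|w_t\|^2\lesssim D^3$. Moreover,*
$$\sum_{t=1}^T\big(g_t^2+D\|x_t\|^2+x_t^\top Ax_t\big)\lesssim\mu D^2,\qquad\sum_{t=0}^T\|w_t\|^2\lesssim\frac{D^3}\mu,\qquad\sum_{t=0}^T\|Pw_t\|\lesssim D.$$

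**Lemma 4 (Return to Stability).** *With probability at least $1-\sigma$, every calm time $t_0<N$ with anchor in $\mathcal M_0$ is followed by a calm time in $(t_0+T/2,t_0+T]$.*

**Lemma 5 (Projected Step).** *For $T/2<n\le T$ we have $\hat z_n=\hat z_0-\tau\nabla h(p)-\nu$, where $\tau=\gamma n/(2\mu)\in[D/4,D]$, $\|\nu\|\lesssim D$, and*
$$\langle\nu,q-p\rangle\le CD\big(D+\|q-p\|^2\big)\qquad\text{for all }q\in\mathcal M.$$

*Proof of Theorem 1.* Work on the event of Lemma 4. For a large constant $\rho$, define
$$\Phi(z)=\min_{q\in\mathcal M}\Big[h(q)+\frac\rho2\|q-z\|^2\Big].$$
Consider a calm time before $N$, shifted to $0$, with anchor $p$ and $\Phi(\hat z_0)\le h_0+\frac12$. Here $h_0$ is the initial value of $h$. Let $q$ attain the minimum, and put $r=\|q-\hat z_0\|$.

Then $h(q)\le h_0+\frac12$ and $\rho r^2\le2\Lambda+1$. For large $\rho$ we get $\|q-p\|\le1/(2\Lambda)$. Hence $h(p)\le h(q)+\frac12$ and $p\in\mathcal M_0$, so the three lemmas apply. At the next calm time $n$ supplied by Lemma 4,
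$$\Phi(\hat z_n)\le h(q)+\frac\rho2\|q-\hat z_n\|^2\le\Phi(\hat z_0)+\rho\langle\tau\nabla h(p)+\nu,q-p\rangle+C\rho D^2.$$
Comparing $q$ with $p$ in the definition of $\Phi$ gives $h(q)-h(p)\le-\rho r^2/2+2\rho D^2$. By smoothness,
$$\langle\nabla h(p),q-p\rangle\le-(\rho/2-C)r^2+C\rho D^2.$$
Now use Lemma 5 and fix $\rho$ large. We obtain
$$\Phi(\hat z_n)\le\Phi(\hat z_0)-Dr^2+CD^2.\tag{6}$$

Initially $\Phi\le h_0+2\rho D^2$. At most $1+2N/T\le1+2/(C_1D^2)$ epochs start before time $N$. For large $C_1$, (6) therefore preserves the bound $\Phi\le h_0+\frac12$ through all of them. Lemma 3 now gives (Stability).

Optimality of $q$ means that $\rho(\hat z_0-q)-\nabla h(q)\in\mathcal N(q)$. Thus $\mathcal K(\theta_t)\lesssim r+D$ throughout the epoch. Summing (6) over epochs gives $\sum r^2\lesssim1/D$. Hence $\sum_{t<N}\mathcal K(\theta_t)^2\lesssim T/D\lesssim\mu/\gamma$. ∎

### B.3 Proofs of the Auxiliary Lemmas

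*Proof of Lemma 3.* Let $R=KD$, where $K\ge\Lambda+2$ will be chosen below. Until then, constants do not depend on $K$. Suppose that $1\le n\le T$ and $\|z_t-p\|,\|x_t\|\le R$ for all $t\le n$. This holds for $n=1$. Put
$$G=\sum_{t=1}^n(g_t^2+D\|x_t\|^2),\qquad Q=D^3+K^2DG/\mu,\qquad r_t=\mathcal Dx_t+Ax_t.$$
By (4), (5) and Lemma 2,
$$\|r_t\|\lesssim R\|x_t\|+\gamma,\qquad\|P\mathcal Dz_t\|\lesssim Rg_t+\|x_t\|^2+\gamma.\tag{7}$$
Since $T\gamma\le2\mu D$, the squares of these quantities sum to $O(\mu Q)$ over $1\le t\le n$.

*Step 1: Velocity.* We claim that
$$\max_{t\le n}\|w_t\|^2+\mu\sum_{t=0}^n\|w_t\|^2\lesssim Q.\tag{8}$$
The identity $\mathcal Dz_t=(1+\mu)w_t-(1-\mu)w_{t-1}$ gives
$$\|Pw_t\|\le(1-\mu)\|Pw_{t-1}\|+\|P\mathcal Dz_t\|.\tag{9}$$
By convexity, $\|Pw_t\|^2\le(1-\mu)\|Pw_{t-1}\|^2+\|P\mathcal Dz_t\|^2/\mu$. Summing proves (8) for $Pw_t$.

For $P^\perp w_t$, use the energy
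$$E_t=\|w_t\|^2+x_{t+1}^\top Ax_t=\tfrac14w_t^\top Hw_t+\tfrac14(x_{t+1}+x_t)^\top A(x_{t+1}+x_t).$$
We have $E_t\gtrsim\|P^\perp w_t\|^2$, and calmness gives $E_0\lesssim D^3$. Pairing the definition of $r_t$ with $a_t=x_{t+1}-x_{t-1}$ yields
$$E_t-E_{t-1}+\mu\|a_t\|^2=\langle r_t,a_t\rangle.$$
By Young's inequality, $\max_{t\le n}E_t+\mu\sum_{t=1}^n\|a_t\|^2\lesssim Q$. This gives the pointwise part of (8). Differencing the definition of $r_t$ gives, for $1\le t<n$,
$$H(x_{t+1}-x_t)=(1+\mu)a_{t+1}+(1-\mu)a_t-r_{t+1}+r_t.$$
Since $\|P^\perp w_t\|\le\Lambda\|H(x_{t+1}-x_t)\|$, this bounds the sum over $1\le t<n$. The pointwise bound covers $t=0$ and $t=n$.

*Step 2: Potential.* Choose $q\in\Gamma$ with $\|q-p\|\le\Lambda D$ and $S(q)\le4-D$. Use Assumption 3 if $S(p)\ge3$, and take $q=p$ otherwise. Let $V_t=\|z_t-q\|^2+\frac12\|x_t\|^2$. By (4) and (5),
$$2\langle\mathcal Dz_t,z_t-q\rangle+\langle\mathcal Dx_t,x_t\rangle=-2\langle\nabla f(z_t),z_t-q\rangle+x_t^\top(H_q-4I)x_t+O(R^4+\gamma R).$$
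Here we used $\nabla^2f(z_t)+\nabla^3f(z_t)(q-z_t)=H_q+O(R^2)$. Lemma 2 and (3) now give
$$\mathcal DV_t\le-cg_t^2-D\|x_t\|^2+C(R^4+\gamma R)+3\|w_t\|^2+3\|w_{t-1}\|^2.$$
Sum over $1\le t\le n$. Calmness gives $(1+\mu)V_1-(1-\mu)V_0\lesssim\mu D^2$. When $K^4D\ell\le1$, we have $T(R^4+\gamma R)\lesssim K\mu D^2$. By (8), the velocity terms contribute $O(\mu D^2+K^2DG/\mu^2)$, and the second of these is absorbed when $C_1$ is large. Therefore
$$(1+\mu)V_{n+1}-(1-\mu)V_n+cG\le CK\mu D^2.\tag{10}$$
By induction, $V_{n+1}\lesssim KD^2$. For a large constant $K$ this implies $\|z_{n+1}-p\|,\|x_{n+1}\|\le KD$. Fix such a $K$. The hypothesis then holds up to $n=T$.

*Step 3: Sums.* At $n=T$, (8) and (10) give
$$G\lesssim\mu D^2+|V_{T+1}-V_T|\lesssim\mu D^2+D\sqrt Q\lesssim\mu D^2+\sqrt{\mu D^2G}.$$
So $G\lesssim\mu D^2$ and $Q\lesssim D^3$, and (8) gives the bounds on $w_t$.

Next sum the identity $x_t^\top Ax_t=\langle r_t,x_t\rangle-\langle\mathcal Dx_t,x_t\rangle$. By (3) and (7), the result is at most a constant times
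$$D\sum\|x_t\|^2+T\gamma D+\sum\|w_t\|^2+\mu D^2+D^{5/2}\lesssim\mu D^2.$$
Finally, $\sum g_t\le\sqrt{TG}\lesssim\mu\sqrt{D\ell}\le\mu$. Summing (9) and using (7) gives $\mu\sum\|Pw_t\|\lesssim\mu D$. ∎

For Lemma 4 we need an instability to keep growing when there is no eigengap and the Hessian moves by a constant fraction of the excess sharpness. The next lemma provides this, and it is the reason that only one logarithm appears in the rate.

**Lemma 6 (Growth Without an Eigengap).** *Let $0<\lambda\le\mu^2$, $u_0=0$ and $u_1\ne0$. Suppose that for $1\le s<b$,*
$$(1+\mu)u_{s+1}+(1-\mu)u_{s-1}=(B_s+E_s)u_s,$$
*where the $B_s$ are symmetric and*
$$\|B_1u_1\|\ge(2+7\lambda)\|u_1\|,\qquad\sum\|B_s-B_{s-1}\|\le\lambda,\qquad\|E_s\|\le\lambda,\qquad\sum\|E_s\|^2\le\mu\lambda.$$
*Then $\|u_{s+1}\|\ge(1+\frac\lambda{2\mu})\|u_s\|$ for $1\le s<b$.*

*Proof.* Put $\hat u_s=u_s/\|u_s\|$, $\rho_s=\|u_{s+1}\|/\|u_s\|$ and $J_s=\langle\hat u_{s+1},B_s\hat u_s\rangle$. The number $\rho_*=1+\lambda/(2\mu)$ satisfies
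$$(1+\mu)\rho_*+(1-\mu)/\rho_*\le2+\lambda+\lambda^2/(4\mu^2)\le2+2\lambda.$$
We show by induction that $\rho_s\ge\rho_*$ and
$$J_s\ge2+5\lambda-\sum_{i=2}^s\Big(\|B_i-B_{i-1}\|+\frac{\|E_i\|^2}{4\mu}\Big).$$
For $s=1$, both claims follow from $(1+\mu)\rho_1=\|(B_1+E_1)\hat u_1\|\ge2+6\lambda$.

For $s\ge2$, divide the recursion by $\|u_s\|$ and pair it with $\hat u_{s-1}$. This gives
$$(1+\mu)\rho_s+(1-\mu)/\rho_{s-1}\ge J_{s-1}-\|B_s-B_{s-1}\|-\lambda\ge2+2\lambda,$$
so $\rho_s\ge\rho_*$. Pairing instead with $v=\hat u_{s+1}-\hat u_{s-1}$ gives
$$\mu\|v\|^2\le\Big((1+\mu)\rho_s-\frac{1-\mu}{\rho_{s-1}}\Big)\frac{\|v\|^2}2\le J_s-J_{s-1}+\|B_s-B_{s-1}\|+\|E_s\|\|v\|.$$
Completing the square gives the bound on $J_s$. ∎

*Proof of Lemma 4.* Let $a$ be a small constant, let $J$ be a large integer chosen after $a$, and put $b=\lfloor T/(6J)\rfloor$. Call time $t$ *quiet* if $\operatorname{dist}(\theta_t,\mathcal M_0)\le1/(2\Lambda)$ and there are points $y_t,\dots,y_{t+b}$ with
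$$\sum\|y_{s+1}-y_s\|\le aD,\qquad\max\|\theta_s-y_s\|\le aD,\qquad\sum\|\theta_s-y_s\|^2\le a\mu D.$$
Call $t$ *stuck* if it is quiet and $S(\theta_t)\ge4+D/(2\Lambda)$.

*Step 1: No time is stuck.* Condition on all the noise except $\xi_t$. This fixes $\theta_t$ and a top unit eigenvector $e$ of $\nabla^2f(\theta_t)$. Suppose that $t$ is stuck for two values of $\xi_t$ that differ by $re$, with trajectories $\theta,\theta'$ and witnesses $y,y'$.

The difference $u_s=(-1)^s(\theta'_{t+s}-\theta_{t+s})$ obeys the recursion of Lemma 6, where $B_s+E_s+2I$ is the average of $\nabla^2L$ over the segment $[\theta_{t+s},\theta'_{t+s}]$. Take $B_s+2I$ to be the average of $\nabla^2f$ over $[y_{t+s},y'_{t+s}]$. Then
$$\|E_s\|\lesssim\|\theta_{t+s}-y_{t+s}\|+\|\theta'_{t+s}-y'_{t+s}\|+\gamma.$$
The total variation of $B_s$ is $O(aD)$, and so is $\|B_1+2I-\nabla^2f(\theta_t)\|$. For small $a$, Lemma 6 therefore applies with $\lambda=D/(16\Lambda)$. Since $\|u_b\|\le1$, we get $|r|\le2e^{-c\ell/J}$.

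Thus the values of $\xi_t$ that make $t$ stuck meet each line parallel to $e$ in a set of diameter at most $2e^{-c\ell/J}$. The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d$. So these values have probability at most $2\sqrt d\,e^{-c\ell/J}/\sigma$, which is below $\sigma^3$ for large $C_0$. Since $N+T\le2/\sigma$, with probability at least $1-\sigma$ no time up to $N+T$ is stuck.

*Step 2: Some time is quiet.* Shift $t_0$ to $0$ and take $y_t=p+P(z_t-p)$. By Lemma 2, $\|\theta_t-y_t\|\lesssim\|x_t\|+g_t+D^2$. By Lemma 3, over the epoch,
$$\sum\|y_{t+1}-y_t\|\lesssim D,\qquad\sum\|\theta_t-y_t\|^2\lesssim\mu D.$$
The interval $(T/2,T]$ contains $J$ disjoint blocks of $2b$ consecutive times. Divide these two sums and those of Lemma 3 by their bounds, and add them. By pigeonhole, there is a block $I$ on which all of the bounds improve by a factor $C/J$. On $I$ we have $g_t^2\lesssim D^2/J$ and
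$$\max_I\|x_t\|^2\le\frac1{2b}\sum_I\|x_t\|^2+2\Big(\sum_I\|x_t\|^2\sum_I\|w_t\|^2\Big)^{1/2}\lesssim\frac{D^2}\ell+\frac{D^2}J.$$
Take $J$ large and $\ell\ge J$. Then every time in the first half of $I$ is quiet. By averaging, one such time $t$ also satisfies $\|w_t\|^2+x_t^\top Ax_t\lesssim D^3/\ell$.

*Step 3: That time is calm.* Since $t$ is not stuck, $S(\theta_t)<4+D/(2\Lambda)$. A point $\pi\in\Gamma$ nearest to $z_t$ satisfies
$$\|\pi-z_t\|\lesssim D/\sqrt J,\qquad S(\pi)\le4+D/(2\Lambda)+CD/\sqrt J.$$
By Assumption 3, some $p'\in\mathcal M$ has $\|p'-z_t\|\le D/2+CD/\sqrt J\le D$. Finally,
$$x_t^\top(4I-H_{p'})x_t\le x_t^\top Ax_t+CD\|x_t\|^2\le D^3.\qquad∎$$

*Proof of Lemma 5.* Define $\nu$ by the stated identity. Lemma 3 gives $\|\nu\|\lesssim D$, which settles the case $\|q-p\|\ge1/\Lambda$. Otherwise let $v=P(q-p)$. By Lemma 2, $\|q-p-v\|\lesssim\|q-p\|^2$, so it suffices to bound $\langle\nu,v\rangle$.

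Let $\pi_t\in\Gamma$ be nearest to $z_t$, and put $v_t=P_{\pi_t}v$. Lemma 2 gives
$$\|v_t-v\|\lesssim D\|v\|,\qquad\|v_{t+1}-v_t\|\lesssim(\|w_t\|+g_t+g_{t+1})\|v\|,\qquad|\langle\nabla f(z_t),v_t\rangle|\lesssim g_t^2\|v\|.$$
Pair (4) with $v_t$ and sum. By Lemma 3,
$$\sum_{t=1}^n\langle\mathcal Dz_t,v_t\rangle=-\gamma n\langle\nabla h(p),v\rangle-\frac12\sum_{t=1}^n\nabla^3f(p)(x_t,x_t,v)+O(\mu D^2\|v\|).$$
Write $\mathcal Dz_t=(1+\mu)(w_t-w_{t-1})+2\mu w_{t-1}$ and sum the first part by parts. Since $\sum\|w_t\|\lesssim D\sqrt\ell\le\sqrt D$,
$$\Big|\sum\langle\mathcal Dz_t,v_t-v\rangle\Big|\lesssim\Big(D^{5/2}+\sum(\|w_t\|^2+g_t^2)+\mu D\sum\|w_t\|\Big)\|v\|\lesssim\mu D^{3/2}\|v\|.$$
As $\sum\mathcal Dz_t=2\mu(\hat z_n-\hat z_0)$, we conclude that
$$\langle\nu,v\rangle=\frac1{4\mu}\sum_{t=1}^n\nabla^3f(p)(x_t,x_t,v)+O(D^{3/2}\|v\|).$$
Because $H_q\preceq4I$, Taylor's theorem bounds each summand by $x_t^\top Ax_t+C\|x_t\|^2\|q-p\|^2$. Lemma 3 and the inequality $D^{3/2}\|v\|\le D(D+\|v\|^2)$ complete the proof. ∎

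## C Proof of the Oracle Lower Bound

Let $k=\lfloor c_0/\epsilon^2\rfloor$ for a small constant $c_0$, and let $\delta=1/k$. Thus $\epsilon^2\le c_0\delta$, and we may assume that $k$ is large. Let $n$ be the largest integer with $k(2n^2+3n)+1\le d$. If $d\ge\epsilon^{-C}$, then $n\ge k^{40}$ and $\log n\gtrsim\log d$. The instance ignores any leftover coordinates. Choose $\omega\in[13\sqrt\delta,14\sqrt\delta]$ so that $\omega n$ is an integer.

### C.1 The Hard Instance

**One block.** Draw a uniformly random subspace of $\mathbb R^{2n}$ of dimension $n-k$, with projection $P$. Draw a uniformly random orthonormal $k$-frame $U$ in its orthogonal complement. Let $G$ be an independent $(1+\omega)n\times2n$ standard Gaussian matrix. Define
$$W=\frac1{9n}(P+\delta^2P^\perp)G^\top G(P+\delta^2P^\perp),\qquad B=P+UU^\top,\qquad X=\delta UU^\top.$$
Call the block *good* if $\|G\|\le3\sqrt n$ and $\|Gv\|\ge\omega\sqrt n\|v\|/3$ on the range of $P$.

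The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+t$ of $\sqrt a$, except with probability at most $2e^{-t^2/2}$ [10, Theorem II.13]. Hence a block is good with probability at least $1-4e^{-c\delta n}$.

A good block satisfies $0\preceq W\preceq I$, $\|W-PWP\|\le2\delta^2$ and $PWP\succeq2\delta P$. Consequently $M^*:=2\delta B-W-X-\delta I$ satisfies
$$M^*\preceq2\delta^2I,\qquad\langle X,M^*\rangle\ge-2\delta^2.\tag{11}$$
Note also that $\operatorname{tr}X=1$ and $\|X\|_F=\sqrt\delta$.

**The chain.** Take $k$ independent blocks $(W_j,B_j,X_j)$. The parameter is $\theta=(x,Y,s)$, consisting of vectors $x_j\in\mathbb R^{2n}$, symmetric $2n\times2n$ matrices $Y_j$, and a scalar $s$. Fix smooth monotone functions from $[0,\infty)$ to $[0,1]$ as follows:

- $\chi=1$ near $0$, and $\chi=0$ on $[1,\infty)$.
- $\psi=0$ on $[0,\frac18]$, and $\psi=1$ on $[\frac14,\infty)$.
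- $\phi=0$ near $0$, $\phi'\ge1$ on $[\frac18,\frac14]$, and $\phi=1$ on $[\frac12,\infty)$.

Set
$$r_j=\|Y_j-X_j\|_F/\sqrt\delta,\qquad Z_j=\sum_{i<j}\psi(r_i)^2,\qquad b_j=\chi(Z_j)\psi(r_j).$$
The switch $b_j$ is on when $j$ is the first block whose target $X_j$ has not been reached. For a large constant $A$ and then a small constant $\kappa$, define
$$f=2\|x\|^2+\frac\kappa2\sum_jx_j^\top\Big(2\delta\,\chi(\|x\|^2/\delta)\,b_jB_j-W_j-Y_j-sI\Big)x_j,$$
$$h=s+\frac12\|Y\|_F^2+A\delta\sum_j\phi(r_j).$$
Let $\Gamma=\{x=0\}$ and $\theta_0=(0,0,1)$. With $M_j:=2\delta b_jB_j-W_j-Y_j-sI$, the stable set is
$$\mathcal M=\{x=0,\ M_j\preceq0\text{ for all }j\}.$$

### C.2 Proof of Theorem 2

We use three lemmas, proved in Section C.3.

**Lemma 7.** *If all blocks are good, Assumptions 1–3 hold with an absolute constant $\Lambda$.*

**Lemma 8.** *If all blocks are good, every $\epsilon$-KKT point has $Z_{k+1}<1$.*

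**Lemma 9.** *Let $T=\lfloor10^{-5}k^{3/2}\log n\rfloor$. Suppose a deterministic algorithm makes at most $n^{1/8}$ adaptive products with $W$, is then given $B$, makes at most $2T$ more products, and outputs a symmetric matrix $Y$. Then $\|Y-X\|_F<\sqrt\delta/2$ with probability at most $2n^{-1/4}$.*

*Proof of Theorem 2.* Fix the algorithm's random seed, and suppose it makes $N\le kT/2$ calls. Regard its output as point number $N+1$. For $j\le k+1$, let $\tau_j$ be the index of the first point with $Z_j<1$, or $\infty$ if there is none. Then $1=\tau_1\le\tau_2\le\cdots$. Call $j$ *fast* if $\tau_{j+1}$ is finite and at most $\tau_j+T$.

Fix $j$ and condition on all other blocks. Run the algorithm against a surrogate oracle in which $\psi(r_j)$ and $\phi(r_j)$ are replaced by $1$. The real and surrogate runs visit the same points, up to and including the first point with $r_j<\frac12$.

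The surrogate does not use $X_j$. It uses $B_j$ only at points with $Z_j<1$. Since $W_j$ enters $f$ only through a quadratic term, each call needs at most two products with $W_j$. Stop the surrogate run $T$ calls after it first reaches $Z_j<1$, unless it ends earlier. Lemma 9 then applies to the component $Y_j$ of each of its points.

If $j$ is fast, point $\tau_{j+1}$ of the real run has $r_j<\frac14$. So some point of the stopped surrogate run has $r_j<\frac12$. Therefore
$$\Pr[j\text{ is fast}]\le2(N+1)n^{-1/4}\le\tfrac14.$$

If all blocks are good and the output is an $\epsilon$-KKT point, Lemma 8 gives $\tau_{k+1}\le N+1$. At least $k/2$ indices must then be fast, which has probability at most $\frac12$ by Markov's inequality. All blocks are good with probability at least $0.9$. Averaging over the seed, there is a valid instance on which the success probability is at most $5/9<2/3$. Finally, $kT\gtrsim\epsilon^{-5}\log d$. ∎

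### C.3 Proofs of the Auxiliary Lemmas

*Proof of Lemma 7.* We have $\theta_0\in\mathcal M$ and $h(\theta_0)\le1+A$. On $\mathcal M$, $s\ge-1-\|Y\|_F$. Hence $h\ge-\frac32$ on $\mathcal M$, and $\mathcal M_0$ lies in a ball whose radius depends only on $A$. Choose $\kappa$ so that $\kappa(2+\|Y\|_F+|s|)\le1$ within distance $1$ of that ball.

In the rescaled variable $Y/\sqrt\delta$, each $\psi(r_i)$ has bounded derivatives. In a direction $E=(E_i)$, the first derivative of $Z_j$ is $O(\sqrt{Z_j}\|E\|_F)$ by Cauchy–Schwarz. Its $m$-th derivative, for $2\le m\le4$, is $O(\sum_i\|E_i\|_F^m)=O(\|E\|_F^m)$. Since $b_j$ vanishes when $Z_j\ge1$, its rescaled derivatives are bounded uniformly in $j$.

The part of $f$ that contains the $B_j$ therefore has the form $\delta^2F(x/\sqrt\delta,Y/\sqrt\delta)$, where $F$ has bounded derivatives up to order four. The sum over $j$ causes no loss, because the $x_j$ are orthogonal blocks of a single vector. The $m$-th derivative of this part is $O(\delta^{2-m/2})=O(1)$ for $m\le4$. The rest of $f$ is a cubic with bounded derivatives on the ball.

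The last term of $h$ has gradient $O(A\sqrt{k\delta})$ and a block-diagonal Hessian of norm $O(A)$. This proves Assumption 1.

On $\Gamma$, the nonzero Hessian blocks are $4I+\kappa M_j$, which are positive definite in the region considered. Also $\langle\nabla_xf,x\rangle\ge(3-O(\delta))\|x\|^2$ there, so $\|\nabla f\|\ge\|x\|$. This proves Assumption 2. For Assumption 3, increase $s$ by $r/\kappa$. ∎

*Proof of Lemma 8.* We use the following form of [16, Theorem 6.14]. If a $C^1$ symmetric matrix function $M$ has a negative definite directional derivative at a point of $\{M\preceq0\}$, then the normal cone there is $\{\nabla\langle\Sigma,M\rangle:\Sigma\succeq0,\ \langle\Sigma,M\rangle=0\}$. Here the direction is that of increasing $s$.

Let $(0,Y,s)\in\mathcal M_0$ satisfy $\operatorname{dist}(-\nabla h,\mathcal N)<\epsilon$. Then there are $\Sigma_j\succeq0$ with $\langle\Sigma_j,M_j\rangle=0$ and
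$$1-\sum_j\operatorname{tr}\Sigma_j=e_0,\qquad Y_i+a_i(Y_i-X_i)-\Sigma_i+2\delta\sum_j\langle\Sigma_j,B_j\rangle\nabla_{Y_i}b_j=e_i.\tag{12}$$
Here $a_i=A\phi'(r_i)/r_i\ge0$ and $\sum_{i\ge0}\|e_i\|_F^2\le\epsilon^2$. In particular $\sum_j\operatorname{tr}\Sigma_j\le2$. The last term on the left of (12) therefore has norm $O(\sqrt\delta)$, independently of $A$.

*Step 1: No $r_i$ lies in $[\frac18,\frac14]$.* Suppose one does, so that $\|Y_i\|_F\le2\sqrt\delta$. Take the trace of $M_i\preceq0$ over the range of $P_i^\perp$. This gives $s\ge-\delta^4-2\sqrt{\delta/n}\ge-\delta$. By complementarity,
$$\langle\Sigma_i,Y_i-X_i\rangle\le\langle\Sigma_i,Y_i\rangle=\langle\Sigma_i,2\delta b_iB_i-W_i-sI\rangle\le6\delta.$$
Pairing (12) with $Y_i-X_i$ now gives $A\delta/8\le C\delta$, with $C$ independent of $A$. This is false for large $A$.

*Step 2: Every $r_i$ is below $\frac18$.* Otherwise let $j$ be the first index with $r_j>\frac14$. By Step 1 the switches are locally constant, with $b_j=1$ and $b_i=0$ for $i\ne j$.

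For $i\ne j$, (12) reads $(1+a_i)Y_i=\Sigma_i+a_iX_i+e_i$. Pairing with $\Sigma_i$ gives $\langle\Sigma_i,Y_i\rangle\ge-\|e_i\|_F^2/4$. Complementarity gives $s\operatorname{tr}\Sigma_i\le-\langle\Sigma_i,Y_i\rangle$. Thus $m:=\sum_{i\ne j}\operatorname{tr}\Sigma_i$ satisfies $sm\le\epsilon^2/4$.

Put $\rho=\|Y_j-X_j\|_F$, and note that $M_j=M_j^*-(Y_j-X_j)-(s-\delta)I$. By (11), $|\lambda_{\max}(M_j^*)|\le2\delta^2$. Feasibility then gives $s-\delta\ge-\rho-2\delta^2$. If $\Sigma_j\ne0$, then $\lambda_{\max}(M_j)=0$, so $s-\delta\le\rho+2\delta^2$. If $\Sigma_j=0$, then $m\ge\frac12$, so $s\le\epsilon^2/2\le\delta$. In both cases $|s-\delta|\le\rho+2\delta^2$.

Feasibility, complementarity and (11) give $\langle\Sigma_j-X_j,M_j-M_j^*\rangle\ge-6\delta^2$. Equivalently,
$$\langle\Sigma_j-X_j,Y_j-X_j\rangle\le(m+e_0)(s-\delta)+6\delta^2.$$
By (12), $(1+a_j)(Y_j-X_j)=\Sigma_j-X_j+e_j$. Combining these facts,
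$$\rho^2\le2\epsilon\rho+\epsilon^2/4+8\delta^2.$$
This contradicts $\rho>\sqrt\delta/4$ when $c_0$ is small and $k$ is large.

An $\epsilon$-KKT point is within $\epsilon$ of a point of this kind, at which every $\psi(r_i)$ vanishes. It therefore has $Z_{k+1}\le\|\psi'\|_\infty^2\epsilon^2/\delta<1$. ∎

*Proof of Lemma 9.* Let $\hat P$ be a rank-$k$ projection nearest to $kY$ in Frobenius norm. If the algorithm succeeds, then $\|\hat P-UU^\top\|_F<\sqrt k$, so $\operatorname{tr}(U^\top\hat PU)>k/2$. Let the algorithm finish by querying a basis of the range of $\hat P$. By replacing redundant queries and padding, we may assume that all queries are linearly independent. We may also assume that there are exactly $t_0=\lfloor n^{1/8}\rfloor$ queries before $B$ is revealed and $t_1=t_0+2T+k$ in total.

*Step 1: Whitening.* Given $B$, the frame $U$ is uniform in the $n$-dimensional range of $B$. Put
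$$R=B+\delta^2B^\perp,\qquad\tilde G=G\big(I-(1-\delta^2)UU^\top\big).$$
Then $W=R\tilde G^\top\tilde GR/(9n)$, and the rows of $\tilde G$ have covariance $I-(1-\delta^4)UU^\top$. Let $v_1,v_2,\dots$ be the Gram–Schmidt orthonormalization of the images of the queries under $R$. Given $B$, the algorithm can be simulated by observing $\tilde Gv_t$ and $\tilde G^\top\tilde Gv_t$ in turn.

Let $\Pi_t$ project onto $\operatorname{span}(v_1,\dots,v_t)$, and define
$$C_t=(1-\delta^4)U^\top\Pi_tU,\qquad F_t=(I-C_t)^{-1},\qquad\Psi_t=\log\det(I+\sqrt n\,C_t).$$
The eigenvalues of $C_t$ lie in $[0,1]$. By concavity of the logarithm, success implies
$$\Psi_{t_1}\ge\operatorname{tr}(C_{t_1})\log(1+\sqrt n)\ge\tfrac15k\log n.\tag{13}$$

*Step 2: Preprocessing does not help.* The span of the first $t_0$ original queries depends only on $W$. Given $P$ and $G$, the frame $U$ is uniform in a space of dimension $n+k$. Its projection onto that span therefore has expected squared Frobenius norm at most $kt_0/n$.

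Since $RU=U$ and $R\succeq\delta^2I$, applying $R$ to the span multiplies this quantity by at most $\delta^{-4}$. Thus
$$\mathbb E\Psi_{t_0}\le\sqrt n\,\mathbb E\operatorname{tr}C_{t_0}\le k^5n^{-3/8}\le n^{-1/4}.$$
So $\Psi_{t_0}\le1$, except with probability $n^{-1/4}$.

*Step 3: Each direction grows slowly.* Fix a unit vector $e\in\mathbb R^k$, and let $\varphi_t(e)=\log(e^\top F_te)$. Put $u=Ue$, and let $U'$ be the restriction of $U$ to $e^\perp$. Condition on $B$ and $U'$. Then $u$ is uniform on the unit sphere of a space $\mathcal E$ of dimension $m=n-k+1$.

Compare the true law with the null law in which the rows of $\tilde G$ have covariance $I-(1-\delta^4)U'U'^\top$, independently of $u$. The observations are linear functionals of $\tilde G$, each chosen from earlier observations. By the chain rule, their likelihood ratio given $u$ is the ratio of the Gaussian marginal densities on the realized span of these functionals.

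After $t$ queries, in a suitable orthonormal basis of rows, at most $t$ rows have been seen in full. The other rows have been seen only on the range of $\Pi_t$. The true covariance is dominated by the null covariance, so the density ratio is at most the square root of the null determinant divided by the true determinant. This determinant ratio is $\delta^{-4}$ for a full row. By Cramer's rule, it is $e^\top F_te$ for a partial row. The likelihood ratio is therefore at most
$$\delta^{-2t}\exp\big((1+\omega)n\varphi_t(e)/2\big).$$

Under the null law, $u$ is independent of $v_1,\dots,v_{t+1}$. Moreover,
$$e^{-\varphi_{t+1}(e)}\ge\operatorname{dist}\big(u,\operatorname{span}(U',v_1,\dots,v_{t+1})\big)^2.$$
Projecting this span into $\mathcal E$ shows that the right side stochastically dominates a $\mathrm{Beta}(\frac{m-j}2,\frac j2)$ variable, where $j=t+1$. The moment of order $1-\frac{m-j}2$ of this variable is
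$$\frac{\Gamma(m/2)}{\Gamma((m-j)/2)\,\Gamma(1+j/2)}\le n^j,$$
where $\Gamma(\cdot)$ is the gamma function. Since $(1-\omega)n/2\le\frac{m-j}2-1$, a change of measure gives, under the true law,
$$\mathbb E\exp\Big(\frac n2\big[(1-\omega)\varphi_{t+1}(e)-(1+\omega)\varphi_t(e)\big]\Big)\le(nk^2)^{t+1}.$$

Apply Markov's inequality, with a union bound over $t<t_1$ and over a $1/n$-net of the sphere of size at most $(3n)^k$. Each $\varphi_t$ is $2k^4$-Lipschitz, because $I\preceq F_t\preceq k^4I$. Since $t_1+k\lesssim n^{1/8}$, with probability at least $1-1/n$,
$$\varphi_{t+1}(e)\le(1+3\omega)\varphi_t(e)+n^{-3/4}\qquad\text{for all }t<t_1\text{ and all unit }e.\tag{14}$$

*Step 4: The determinant grows slowly.* Write $C_{t+1}=C_t+ww^\top$, so that $F_{t+1}\succeq F_t+F_tww^\top F_t$. Put $\bar C=C_t+n^{-1/2}I$. Let $\mathcal L$ be the span of the eigenvectors of $C_t$ with eigenvalue at most $\frac12$.

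For unit $e\in\mathcal L$ we have $e^\top F_te\le2$ and $\varphi_t(e)\le2e^\top C_te$. Hence (14) gives
$$\langle w,F_te\rangle^2\le e^\top(F_{t+1}-F_t)e\le24\omega\,e^\top\bar Ce\le24\omega\,(F_te)^\top\bar C(F_te).$$
The matrix $F_t$ maps $\mathcal L$ onto itself, so the component of $w$ in $\mathcal L$ contributes at most $24\omega$ to $w^\top\bar C^{-1}w$. The other component contributes at most $2\|w\|^2$. Therefore
$$\Psi_{t+1}-\Psi_t=\log(1+w^\top\bar C^{-1}w)\le24\omega+2\operatorname{tr}(C_{t+1}-C_t).$$
Summing from $t_0$ gives $\Psi_{t_1}\le1+24\omega(2T+k)+2k<\frac15k\log n$. By (13), the algorithm can succeed only on the exceptional events of Steps 2 and 3. ∎

## D Proof of Theorem 3

Let $n=\lceil\epsilon^{-2}\rceil$. The parameter is $(x,Y,s,u)$, with $x\in\mathbb R^n$, $Y$ a symmetric $n\times n$ matrix, and $s,u\in\mathbb R$. For a small constant $\kappa$, take
$$f=2\|x\|^2-\frac\kappa2x^\top(Y+sI)x,\qquad h=\frac12\|Y\|_F^2+\frac12(s+1)^2+8\epsilon^2u^2.$$
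Let $\Gamma=\{x=0\}$ and $\theta_0=(0,0,0,\frac1{4\epsilon})$. On $\mathcal M_0$ the quantities $\|Y\|_F$, $|s|$ and $\epsilon|u|$ are bounded, and Assumptions 1–3 follow as in Lemma 7. Up to noise of norm at most $\gamma^2$, the updates are
$$x_{t+1}=-\big(I-\tfrac\kappa2(Y_t+s_tI)\big)x_t,\qquad u_{t+1}=(1-8\gamma\epsilon^2)u_t,$$
$$Y_{t+1}=(1-\tfrac\gamma2)Y_t+\tfrac\kappa4x_tx_t^\top,\qquad s_{t+1}+1=(1-\tfrac\gamma2)(s_t+1)+\tfrac\kappa4\|x_t\|^2.$$

*Step 1: The iterates are bounded.* Let $V_t=\frac12\|x_t\|^2+\|Y_t\|_F^2+(s_t-1)^2$. If $V_t\le6$, then for small $\kappa$ and sufficiently small $\gamma$,
$$V_{t+1}-V_t=-\tfrac\kappa2\|x_t\|^2-\gamma(\|Y_t\|_F^2+s_t^2-1)+O(\kappa^2\|x_t\|^2+\gamma^2)\le-\gamma(V_t/2-3).$$
Since $V_0=1$, we have $V_t\le6$ for all $t$. Call $\sum_{i\in I}\|x_i\|^2$ the *mass* of a time interval $I$. By the recursion for $s$, any interval of length $O(1/\gamma)$ has mass $O(1)$.

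*Step 2: Consequences of stationarity.* Suppose that $\theta_t$ is an $\epsilon$-KKT point. The constraint $Y+sI\succeq0$ is convex, and $h$ is $1$-strongly convex in $(Y,s)$ with constrained minimizer $(I,-1)/(n+1)$. Hence $\|Y_t\|_F,|s_t|\le2\epsilon$.

Stationarity in $u$ gives $|u_t|\le u_0/4$. Since $u_t\ge u_0-t(2\gamma\epsilon+\gamma^2)$, we obtain
$$t\ge\frac3{16\,\epsilon\gamma(2\epsilon+\gamma)}.\tag{15}$$
It remains to prove that $\gamma\lesssim\epsilon^4$.

Let $T=\lceil10/\gamma\rceil$. By (15), $t\ge2T$. Since $s_t+1\ge1-2\epsilon$ and $s_{t-T}+1\le5$, the recursion for $s$ shows that $[t-T,t)$ has mass $\gtrsim1$. Unrolling the recursion for $Y$ expresses $Y_t$ as a sum of positive semidefinite terms, plus noise of norm $O(\gamma)$. Therefore
$$\Big\|\sum_{t-2T\le i<t}x_ix_i^\top\Big\|_F\lesssim\epsilon+\gamma.\tag{16}$$

*Step 3: The oscillation changes direction slowly.* Working backward from $t$, cover $[t-T,t)$ by $O(1/\sqrt\gamma)$ disjoint windows of length $\lceil1/\sqrt\gamma\rceil$. For a window $I$, let $m$ be its mass. Let $m'$ be the mass of the concentric window $I'$ of three times the length. Call $I$ *heavy* if $m\ge c_1(m'+\sqrt\gamma)$. The other windows have total mass $O(c_1)$. For a small constant $c_1$, the heavy windows therefore have total mass $\gtrsim1$.

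Fix a heavy window. On $I'$, the matrix $Y_i+s_iI$ varies by $O(m'+\sqrt\gamma)=O(m)$. Thus $\tilde x_i=(-1)^ix_i$ satisfies
$$\tilde x_{i+1}=M\tilde x_i+O(m\|x_i\|+\gamma^2)$$
for a fixed symmetric matrix $M\succeq0$.

For $|\zeta|=1$ and $a\ge0$ we have $|\zeta-1|\le2|\zeta-a|$. Diagonalizing $M$ and using Parseval's identity, every finitely supported sequence $y$ satisfies
$$\sum\|y_{i+1}-y_i\|^2\le4\sum\|y_{i+1}-My_i\|^2.$$
Apply this to $\tilde x$ multiplied by a cutoff that equals $1$ on $I$, is supported inside $I'$, and has slope $O(\sqrt\gamma)=O(m)$. The squared increments of $\tilde x$ within $I$ then sum to $O(m^3)$.

Split $I$ into $O(m/\sqrt\gamma)$ pieces of length at most $\lceil c_2/m\rceil$. On each piece, replace $\tilde x_i$ by its first value. By Cauchy–Schwarz, the total squared error is $O(c_2^2m)$, which is at most $m/2$ for small $c_2$. So a subspace of dimension $O(m/\sqrt\gamma)$ carries at least half of the trace of $\sum_Ix_ix_i^\top$. It follows that
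$$\Big\|\sum_{i\in I}x_ix_i^\top\Big\|_F^2\gtrsim\frac{m^2}{m/\sqrt\gamma}=m\sqrt\gamma.$$

Positive semidefinite matrices have nonnegative inner products, so these bounds add over the heavy windows. With (16) we get $\sqrt\gamma\lesssim(\epsilon+\gamma)^2$. For $\gamma\le c$ this gives $\gamma\lesssim\epsilon^4$, and (15) yields $t\gtrsim\epsilon^{-6}$. ∎
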